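# Valuing a Contextual Matrix Game at the Square Root of the Cost of Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online contextual matrix game, each of the $mk$ payoffs of a zero-sum game is an unknown linear function of a $d$-dimensional context, and each round reveals one noisy payoff. The existing estimator of the equilibrium value learns all the payoffs along the way. How many rounds are needed if only the value is wanted? For known product distributions of contexts, including Gaussian and uniform ones, we show that $(m+k)\sqrt d$ rounds suffice, up to logarithmic factors and a polynomial in the inverse accuracy. Our algorithm, *PhantomPlay*, simulates self-play at contexts that never arrive, and samples only the rows and columns that the simulation visits. For Gaussian contexts we prove that the order $(m+k)\sqrt d$ is optimal, that designs which ignore past rewards need $mk\sqrt d$ rounds, and that learning an equilibrium policy needs $mkd$. We also prove a Gaussian comparison inequality for the mixed value of a game. Its sharp exponent is $1/3$, whereas the exponent for maxima and for pure min–max values is $1/2$.

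## 1 Introduction

Before a firm pays to learn how to compete, it may want to know what the competition is worth. Take two rival hotels with menus of $m$ and $k$ offers, facing guests described by $d$ features. An equilibrium policy prescribes a randomized offer for every possible guest and depends on $mkd$ unknown coefficients. The decision to build such a pricing system may turn on one number, the average payoff under equilibrium play. A pilot study for that number is useful only if it is much shorter than the learning process itself.

Xiang, Wang and Cai (2026) introduced online contextual matrix games and defined this number, the optimal policy value $V^*$. They fit a least-squares model for every action pair, solve the fitted game, and evaluate the resulting policies with a doubly robust estimator. Their analysis holds $m$, $k$ and $d$ fixed, and their least-squares estimates are not all defined before round $mkd$.

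Two lines of work suggest that less data might do. For a single agent with $k$ arms and Gaussian contexts, Kong, Valiant and Brunskill (2020) estimate the optimal value from about $k\sqrt d$ rounds. They also show that adaptive sampling saves at most logarithmic factors. Lee et al. (2023) allow more general contexts, at a cost exponential in the number of arms and in the inverse accuracy. Both methods sample every arm, which in a game would mean all $mk$ action pairs.

For a single fixed matrix, Grigoriadis and Khachiyan (1995) approximate an equilibrium after reading a few rows and columns. A cost linear in the number of actions is also attainable under bandit feedback; see Zhang (2026) and the references there. These methods query one matrix many times. In a contextual game, each matrix appears once and reveals one noisy entry, and different contexts can put the equilibrium on entirely different action pairs.

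**This leaves a basic question open:** *must one learn a contextual game, or even try all of its action pairs, to know its value?* We show that neither is necessary. For Gaussian contexts, $d\ge 2\log_2(mk)$ and accuracy of order $\log^{-2}(mk)$, the optimal numbers of rounds are as follows, up to logarithmic factors.

| Task | Rounds |
|---|---|
| Learn an equilibrium policy | $mkd$ |
| Estimate $V^*$ with a design that ignores past rewards | $mk\sqrt d$ |
| Estimate $V^*$ with an adaptive design | $(m+k)\sqrt d$ |

For square games, the last entry is of the order of the square root of the first.

**Contributions.** First, we give an estimator of $V^*$ whose cost is additive in the numbers of actions and proportional to $\sqrt d$. It needs neither a unique equilibrium nor a margin condition. The main obstacle is that distributions fitted to different sets of action pairs need not be marginals of any common distribution. We show that they nevertheless assign nearly correct probabilities, in ratio, to every self-play transcript. This lets us simulate self-play while refitting the model at each step.

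Second, we determine up to logarithmic factors how much the expected value of a Gaussian game can change when each covariance changes by $\gamma$. Chatterjee (2005) obtained the order $\gamma^{1/2}$ for maxima, and Peccati and Turchi (2021) obtained it for min–max values over pure actions. With mixed strategies and many actions, the answer is $\gamma^{1/3}$.

Third, we prove lower bounds for all three rows of the table. In contrast to the single-agent case, adaptivity saves a factor of about $\min(m,k)$. Our bounds for value estimation match in $m$, $k$ and $d$, but not in the power of the accuracy. The results are theoretical, and we report no experiments.

Section 2 sets out the model, Section 3 describes the method, and Section 4 states the results. Section 5 lists open problems. The supplementary material contains all proofs.

## 2 Framework

**Notation and Preliminaries.** Let $m,k\ge2$, $\ell=\log(mk)$ and $m\wedge k=\min(m,k)$. A *cell* is an action pair $c=(i,j)\in[m]\times[k]$. For a vector, matrix or tensor, $\|\cdot\|_\infty$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries. The row player minimizes. With $\Delta_m$ the probability simplex, put
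$$
\operatorname{val}(A)=\min_{x\in\Delta_m}\max_{y\in\Delta_k}x^\top Ay,\qquad
\operatorname{Gap}_A(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .
$$
The map $\operatorname{val}$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The letter $C$ denotes constants that depend only on the number $L$ in Assumption 2.2. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(mkd)$.

### 2.1 Online Contextual Zero-sum Matrix Games

We use the model of Xiang, Wang and Cai (2026), with the intercept written separately. In round $t$ an i.i.d. context $z_t\in\mathbb R^d$ arrives. The learner chooses a cell $c_t$ and observes
$$
r_t=M(z_t)_{c_t}+e_t,\qquad M(z)_c=a_c+z^\top\beta_c .
$$
Given $c_t$, the noise $e_t$ is independent of $z_t$ and of the past. Its law is unknown and depends only on $c_t$. Let $B$ be the matrix with rows $\beta_c^\top$. The target is
$$
V^*=\mathbb E\operatorname{val}(M(z)).
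$$

**Assumption 2.1** (Scale). For every cell, $|a_c|\le1$, $\|\beta_c\|_2\le1$, and the noise is centered and $1$-sub-Gaussian.

**Assumption 2.2** (Contexts). The law of $z$ is known. Its coordinates are independent, with mean $0$ and variance $1$. Each coordinate is either standard normal, or supported on a subinterval of $[-L,L]$ on which it has density at least $1/L$.

Both assumptions are in force throughout. After standardization, Assumption 2.2 covers independent uniform and truncated normal features, and Gaussian contexts with any known covariance. Some knowledge of the context law is needed for a $\sqrt d$ rate even with one player; see Kong, Valiant and Brunskill (2020, Section 3).

### 2.2 Evaluation and Learning

An *adaptive* design chooses $c_t$ using $z_t$, all past data and independent randomness. A *passive* design may use contexts and randomness, but not rewards.

Let $T_{\rm val}(\epsilon)$ be the least number of rounds for which some adaptive design and estimator satisfy $\mathbb P(|\widehat V-V^*|\le\epsilon)\ge2/3$ on every instance. Define $T_{\rm pas}(\epsilon)$ in the same way for passive designs. Let $T_{\rm pol}(\epsilon)$ be the least number of adaptive rounds after which one can output policies $\widehat\phi,\widehat\nu$ satisfying
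$$
\mathbb E\operatorname{Gap}_{M(z)}\big(\widehat\phi(z),\widehat\nu(z)\big)\le\epsilon
$$
on every instance. This expectation is over the data and a fresh context $z$.

## 3 Proposed Method: PhantomPlay

### 3.1 Local Surrogate Games

**Moment estimates.** To *sample a cell* $c$, play it in two consecutive batches of $n$ rounds. Let $\widehat a_c$ be the mean reward in the first batch. Let $\widehat\beta_c$ and $\widetilde\beta_c$ be the means of $r_tz_t$ in the two batches. Write $\widehat B$ for the matrix with rows $\widehat\beta_c^\top$, and put
$$
\widehat\Sigma_{cc'}=\widehat\beta_c^\top\widetilde\beta_{c'} .
$$
Such inner products become accurate once $n\gg\sqrt d$, long before the vectors do (Kong and Valiant, 2018). Given a tolerance $\kappa\in(0,1]$ and a failure probability $\delta\in(0,1)$, we set
$$
n=\lceil C\kappa^{-2}\log(mkd/\delta)\rceil,\qquad \gamma=2\kappa+\sqrt d\,\kappa^2, \tag{1}
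$$
with $C$ large enough.

**Surrogates.** A *surrogate* on a set $S$ of cells is a triple $\theta=(a',B',\Sigma')\in\mathbb R^S\times\mathbb R^{S\times d}\times\mathbb R^{S\times S}$ such that
$$
\|a'\|_\infty\le1,\qquad \Sigma'\succeq B'B'^\top,\qquad \Sigma'_{cc}\le1\quad(c\in S).
$$
It defines the law $\mathbb P_\theta$ of the random payoffs
$$
X=a'+B'z+G,\qquad G\sim N(0,\Sigma'-B'B'^\top)\ \text{independent of }z.
$$
The term $B'z$ accounts for large coefficients. The Gaussian term stands in for the many coefficients that are too small to estimate. The restriction of $(a,B,BB^\top)$ to $S$ is a surrogate, and its law is that of the true payoffs on $S$.

A surrogate is *compatible* with the data if, on $S$,
$$
\|a'-\widehat a\|_\infty\le\kappa,\qquad\|B'-\widehat B\|_\infty\le\kappa,\qquad\|\Sigma'-\widehat\Sigma\|_\infty\le\gamma. \tag{2}
$$
The compatible surrogates form a compact convex set. This extends the positive semidefinite fit of Kong, Valiant and Brunskill (2020).

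### 3.2 Simulated Self-play

**Transcripts.** A *transcript* is a sequence $\tau=(c_1,\dots,c_h)$ of cells $c_s=(i_s,j_s)$. Let $S(\tau)$ consist of all cells in the rows $i_s$ and the columns $j_s$, so that $|S(\tau)|\le h(m+k)$. On a matrix $X$, randomized self-play in the style of Grigoriadis and Khachiyan (1995) draws the next row and column independently from
$$
x_i(X,\tau)\propto\exp\Big(-\eta\sum_{s\le h}X_{ij_s}\Big),\qquad
y_j(X,\tau)\propto\exp\Big(\eta\sum_{s\le h}X_{i_sj}\Big). \tag{3}
$$
The probability $F_\tau(X)$ of a transcript is given by $F_\emptyset=1$ and
$$
F_{\tau c}(X)=F_\tau(X)\,x_i(X,\tau)\,y_j(X,\tau),\qquad c=(i,j).
$$
Both $F_\tau$ and $F_{\tau c}$ depend only on the entries in $S(\tau)$. For a transcript of length $R$, put $v_\tau(X)=R^{-1}\sum_{s\le R}X_{c_s}$.

**Resampling the payoffs.** Ideally we would draw a context and run (3) on $M(z)$. The law of the transcript is unchanged if, before each step, we redraw the matrix from its conditional law given the transcript so far. This resampling principle is familiar from adaptive data analysis (Jung et al., 2020). Each redraw involves only the law of the payoffs on $S(\tau)$, which we replace by a surrogate.

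The algorithm has one integer parameter $\Lambda$, and uses
$$
\eta=\Lambda^{-1},\quad R=\Lambda^2,\quad N=\lceil\Lambda^2\log(4/\delta)\rceil,\quad \kappa^{-2}=\sqrt d\,\Lambda^8+\Lambda^{22}. \tag{4}
$$

> **Algorithm 1: PhantomPlay**
>
> Perform $N$ runs. In each run, let $\tau$ start as one uniformly random cell. For $h=1,\dots,R$:
>
> 1. Sample every cell of $S(\tau)$ that has not been sampled before.
> 2. Let $\theta(\tau)$ be the compatible surrogate on $S(\tau)$ of least Euclidean norm. If there is none, stop and return $0$.
> 3. Draw $X$ from the law proportional to $F_\tau(X)\,\mathbb P_{\theta(\tau)}(dX)$.
> 4. If $h<R$, draw a cell by (3) and append it to $\tau$. If $h=R$, record $v_\tau(X)$.
>
> Return the average $\widehat V$ of the $N$ recorded numbers.

Only Step 1 uses rounds of the real game. Step 2 is a semidefinite program. Since $F_\tau$ is log-concave, Step 3 is a log-concave sampling problem whenever the context law is log-concave. We count rounds and treat both computations as exact.

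## 4 Theoretical Results

### 4.1 Results for Adaptive Designs

We first control the moment estimates and then the surrogate laws. These two results lead to the guarantee for PhantomPlay. The proofs are in Section A.

**Theorem 1 (Tail bound of the moment estimators).** *If every cell is sampled as in (1), then with probability at least $1-\delta/2$ the triple $(a,B,BB^\top)$ is compatible with the data.*

**Theorem 2 (Multiplicative stability of surrogates).** *Let $\Gamma\ge1$. Let $F:\mathbb R^S\to(0,\infty)$ be smooth, with $|\nabla^pF|_1\le\Gamma^pF$ for $p=1,2,3$. Any two surrogates $\theta_0=(a_0,B_0,\Sigma_0)$ and $\theta_1=(a_1,B_1,\Sigma_1)$ on $S$ satisfy*
$$
\left|\log\frac{\mathbb E_{\theta_1}F}{\mathbb E_{\theta_0}F}\right|
\le\Gamma\|a_1-a_0\|_\infty+\frac{\Gamma^2}{2}\|\Sigma_1-\Sigma_0\|_\infty+C\Gamma^3\|B_1-B_0\|_\infty .
$$

The bound involves neither $|S|$ nor $d$. Because it controls a ratio, it remains useful after conditioning on a transcript of exponentially small probability.

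**Theorem 3 (Sample complexity of PhantomPlay).** *For every integer $\Lambda\ge\ell$, Algorithm 1 uses at most*
$$
C(m+k)\big(\sqrt d\,\Lambda^{12}+\Lambda^{26}\big)\log^2(mkd/\delta)
$$
*rounds, and $|\widehat V-V^*|\le C\ell/\Lambda$ with probability at least $1-\delta$. In particular, for $\epsilon\le1$,*
$$
T_{\rm val}(\epsilon)=\widetilde O\big((m+k)(\sqrt d\,\epsilon^{-12}+\epsilon^{-26})\big).
$$

For example, take $m=k=d$ and fix $\epsilon$. The game has $m^2$ cells and about $m^3$ parameters. Its value is estimated in $\widetilde O(m^{3/2})$ rounds, during which only $\widetilde O(m)$ cells are ever played. We have not optimized the powers of $\epsilon$.

### 4.2 Results for Passive Designs

Sampling every cell in advance and then running Algorithm 1 offline gives
$$
T_{\rm pas}(\epsilon)=\widetilde O\big(mk(\sqrt d\,\epsilon^{-8}+\epsilon^{-22})\big).
$$
For Gaussian contexts we can do better, by finding how strongly the value depends on the covariances.

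For $\gamma\in(0,1]$, let $\omega(\gamma)$ be the supremum of $|\mathbb E\operatorname{val}(X)-\mathbb E\operatorname{val}(Y)|$ over all pairs of Gaussian $m\times k$ matrices satisfying
$$
\mathbb EX=\mathbb EY\in[-1,1]^{m\times k},\qquad
\operatorname{Var}X_c,\operatorname{Var}Y_c\le1,\qquad
\|\operatorname{Cov}X-\operatorname{Cov}Y\|_\infty\le\gamma .
$$

**Theorem 4 (Cube-root comparison of game values).** *Let $\omega_0(\gamma)=\min\{\gamma^{1/3},(m\wedge k)^{1/4}\gamma^{1/2}\}$. For a universal constant $C$,*
$$
\tfrac1{40}\,\omega_0(\gamma)\le\omega(\gamma)\le C\ell^{5/6}\,\omega_0(\gamma).
$$

The bound of order $\sqrt{\gamma\ell}$ that holds for pure actions therefore fails for mixed strategies. The upper bound follows Chatterjee's scheme of smoothing and interpolation, with a new estimate for the Hessian of the entropy-regularized value. The lower bound comes from a Hadamard game in which many small correlations move the value in the same direction. Cosson and Massoulié (2026) apply comparison principles to games with i.i.d. Gaussian entries; Theorem 4 allows arbitrary dependence.

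**Corollary 5 (Passive value estimation).** *If $z\sim N(0,I_d)$ and $\epsilon\le1$, then $T_{\rm pas}(\epsilon)=\widetilde O\big(mk(\sqrt d\,\epsilon^{-3}+\epsilon^{-6})\big)$.*

Both results are proved in Section B.

### 4.3 Lower Bounds

In this subsection $z\sim N(0,I_d)$, and $c_0>0$ is a small universal constant. The proofs are in Section C.

**Theorem 6 (Cost of value estimation).** *For $\epsilon\le c_0$,*
$$
T_{\rm val}\log(2T_{\rm val})\ge c_0\frac{(m+k)\sqrt d}{\epsilon^2},\qquad
T_{\rm pas}\log(2T_{\rm pas})\ge c_0\frac{mk\sqrt d}{\epsilon^2}.
$$

Up to logarithmic factors, the first bound already follows from Theorem 2 of Kong, Valiant and Brunskill (2020). The second is specific to games. We prove both with one construction, using the fact that the noise variances are unknown.

**Theorem 7 (Cost of policy learning).** *If $d\ge2\log_2(mk)$ and $\epsilon\le c_0/\ell^2$, then*
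$$
c_0\frac{mkd}{\epsilon^2}\le T_{\rm pol}(\epsilon)\le C\frac{mkd\log^2(mkd)}{\epsilon^2}.
$$

Without contexts, both an equilibrium and the value can be learned at a cost additive in $m$ and $k$. With contexts, only the value keeps this property. Theorems 3, 6 and 7 and Corollary 5 together give the table of Section 1.

**Corollary 8 (Three sample complexities).** *If $d\ge2\log_2(mk)$ and $\epsilon=c_0/\ell^2$, then*
$$
T_{\rm val}=\widetilde\Theta\big((m+k)\sqrt d\big),\qquad
T_{\rm pas}=\widetilde\Theta\big(mk\sqrt d\big),\qquad
T_{\rm pol}=\widetilde\Theta(mkd).
$$
*The first two statements also hold for every fixed $\epsilon\le c_0$ and all $d\geq 1$.*

## 5 Conclusion

The value of a contextual matrix game can be estimated without learning its payoff functions. When the action sets are large, most action pairs need not be tried at all.

Two problems remain. The first is the power of $\epsilon$. The lower bounds have $\epsilon^{-2}$, while our $\sqrt d$ terms have $\epsilon^{-12}$ for adaptive designs and $\epsilon^{-3}$ for passive Gaussian designs. The adaptive exponent is too large for practical use. Theorem 4 shows that improving the passive exponent requires more than an entrywise bound on the covariance error. The second problem is to find which dependent, non-Gaussian context laws permit a cost additive in the numbers of actions.

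---

# Supplementary Material

Sections A, B and C prove the results of Sections 4.1, 4.2 and 4.3. Section D contains the auxiliary lemmas. We use the following standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the sub-exponential norm $\|\cdot\|_{\psi_1}$ (Vershynin, 2018, Chapters 2 and 6).

- **(F1)** $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. The mean of $n$ i.i.d. variables of bounded $\psi_1$ norm deviates from its expectation by more than $u$ with probability at most $2\exp\{-n\min(u,u^2)/C\}$.
- **(F2)** For $p\in\{1,2\}$, $\|\max_{i\le n}|U_i|\|_{\psi_p}\le C\log^{1/p}(2n)\max_i\|U_i\|_{\psi_p}$. No independence is needed.
- **(F3)** If $z\sim N(0,I)$, then $\|z^\top Hz-\operatorname{tr}H\|_{\psi_1}\le C\|H\|_F$.

Assumption 2.2 gives $\|u^\top z\|_{\psi_2}\le C\|u\|_2$ for every $u$.

## A Proof of Theoretical Results for Adaptive Designs

### A.1 Tail Bound of the Moment Estimators (Theorem 1)

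Let $u$ be a fixed vector with $\|u\|_2\le1$, and let $r$ be a reward from cell $c$. The variable $r\,u^\top z$ has mean $u^\top\beta_c$ and bounded $\psi_1$ norm. By (F1),
$$
\mathbb P\big(|u^\top(\widehat\beta_c-\beta_c)|>\kappa\big)\le2e^{-n\kappa^2/C}.
$$
The same bound holds for $\widetilde\beta_c$ and for $\widehat a_c-a_c$.

Apply it to $\widehat\beta_c$, with $u$ ranging over the coordinate vectors and the vectors $\beta_{c'}$. Conditionally on the first batches, apply it to $\widetilde\beta_{c'}$, with $u$ the direction of $\widehat\beta_c$. Including the intercepts, there are at most $mk(1+d+2mk)$ events. By (1), none of them occurs with probability at least $1-\delta/2$.

In that case the first two inequalities of (2) hold, and $\|\widehat\beta_c\|_2\le1+\sqrt d\,\kappa$. Moreover,
$$
|\widehat\Sigma_{cc'}-\beta_c^\top\beta_{c'}|
\le|(\widehat\beta_c-\beta_c)^\top\beta_{c'}|+|\widehat\beta_c^\top(\widetilde\beta_{c'}-\beta_{c'})|
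\le\kappa+\kappa(1+\sqrt d\,\kappa)=\gamma.\qquad\square
$$

### A.2 Multiplicative Stability of Surrogates (Theorem 2)

Let $(a_s,B_s,\Sigma_s)=(1-s)\theta_0+s\theta_1$, $D=B_1-B_0$ and $K_s=\Sigma_s-B_sB_s^\top$. Then
$$
K_s=(1-s)K_0+sK_1+s(1-s)DD^\top\succeq0 .
$$
Each point of the segment is therefore a surrogate, and each row of $B_s$ has Euclidean norm at most $1$. Realize its payoffs as
$$
X_s=a_s+B_sz+\sqrt{1-s}\,G_0+\sqrt s\,G_1+\sqrt{s(1-s)}\,Dg,
$$
where $z$, $G_0\sim N(0,K_0)$, $G_1\sim N(0,K_1)$ and $g\sim N(0,I_d)$ are independent.

By hypothesis, $F$ and its first three derivatives grow at most exponentially. Hence $\psi(s)=\mathbb EF(X_s)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Gaussian integration by parts gives
$$
\psi'(s)=\mathbb E\big[\nabla F(X_s)^\top(a_1-a_0+Dz)\big]+\tfrac12\big\langle K_s',\mathbb E\nabla^2F(X_s)\big\rangle,
$$
where $K_s'=\Sigma_1-\Sigma_0-DB_s^\top-B_sD^\top$. Put $f_l=\sum_cD_{cl}\,\partial_cF(X_s)$. The formula becomes
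$$
\psi'(s)=(a_1-a_0)^\top\mathbb E\nabla F+\tfrac12\langle\Sigma_1-\Sigma_0,\mathbb E\nabla^2F\rangle+\sum_{l=1}^d\mathbb E\big[z_lf_l-\partial_{z_l}f_l\big].
$$
In absolute value, the first two terms are at most $\Gamma\|a_1-a_0\|_\infty\psi(s)$ and $\frac12\Gamma^2\|\Sigma_1-\Sigma_0\|_\infty\psi(s)$.

For the last sum, apply Lemma 2 to each $z_l$, conditionally on all the other variables. Its absolute value is at most
$$
C\sum_l\mathbb E|\partial_{z_l}^2f_l|
\le C\|D\|_\infty\,\mathbb E\sum_{c,c',c''}|\partial_c\partial_{c'}\partial_{c''}F(X_s)|\sum_l|(B_s)_{c'l}(B_s)_{c''l}| .
$$
The innermost sum is at most $1$ by Cauchy–Schwarz. The whole expression is thus at most $C\Gamma^3\|D\|_\infty\psi(s)$. Divide by $\psi(s)$ and integrate over $s$. $\square$

### A.3 Sample Complexity of PhantomPlay (Theorem 3)

Each run samples at most $R(m+k)$ cells. The number of rounds is therefore at most $2nNR(m+k)$, which gives the stated bound by (1) and (4).

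A cell is chosen before any context in its two batches is seen. We may therefore draw independent batches for all cells in advance and reveal them on demand. Condition on this table of data, and suppose that the event of Theorem 1 holds.

Step 2 of the algorithm then never fails, and $\theta(\tau)$ is a deterministic function of $\tau$. Its three components differ entrywise from the true ones by at most $2\kappa$, $2\kappa$ and $2\gamma$. The runs are i.i.d. Let $Q$ be the law of the transcript and the recorded number $v$ in one run.

We compare $Q$ with the law $P$ of an ideal run. An ideal run draws $M=M(z)$, performs $R$ steps of (3) on $M$, and records $v=v_\tau(M)$.

**Step 1: derivatives of transcript probabilities.** Let $F=F_\tau$ with $|\tau|\le R$, or let $F=F_\tau e^{tv_\tau}$ with $|\tau|=R$ and $|t|\le1$. Then $\log F$ is a linear function whose gradient has $|\cdot|_1$ norm at most $1$, plus at most $2R$ terms $g(UX)$. Here
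$$
g(u)=u_i-\log\sum_je^{u_j}
$$
for some index $i$, and each row of the linear map $U$ has $|\cdot|_1$ norm at most $\eta R=\Lambda$.

Let $\pi_j\propto e^{u_j}$ be a probability vector, and let $I\sim\pi$. Write $\mathbf e_i$ for the coordinate vectors. Then $\nabla g=\mathbf e_i-\pi$, and $\nabla^pg=-\mathbb E(\mathbf e_I-\pi)^{\otimes p}$ for $p=2,3$. Thus $|\nabla^pg|_1\le2^p$, and
$$
|\nabla^p\log F|_1\le2R(2\Lambda)^p+1\le(5\Lambda^3)^p,\qquad p=1,2,3.
$$
The chain rule writes $\nabla^pF/F$ as a sum of $1$, $2$ or $5$ products of these derivatives. So Theorem 2 applies with $\Gamma=10\Lambda^3$.

By (4), $\kappa\le\Lambda^{-11}$ and $\gamma\le3\Lambda^{-8}$. Whenever such an $F$ depends only on $S(\tau')$ for a transcript $\tau'$, we obtain
$$
\left|\log\frac{\mathbb E_{\theta(\tau')}F}{\mathbb EF(M)}\right|\le C\Lambda^{-2}. \tag{A.1}
$$

**Step 2: the law of the transcript.** The first cell is uniform under both laws. For $1\le|\tau|<R$,
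$$
Q(c\mid\tau)=\frac{\mathbb E_{\theta(\tau)}F_{\tau c}}{\mathbb E_{\theta(\tau)}F_\tau},\qquad
P(c\mid\tau)=\frac{\mathbb EF_{\tau c}(M)}{\mathbb EF_\tau(M)} .
$$
Both $F_\tau$ and $F_{\tau c}$ depend only on $S(\tau)$. Hence (A.1) gives $|Q(c\mid\tau)/P(c\mid\tau)-1|\le C\Lambda^{-2}$. Since both conditional laws sum to one,
$$
\sum_c\frac{Q(c\mid\tau)^2}{P(c\mid\tau)}
=1+\sum_cP(c\mid\tau)\left(\frac{Q(c\mid\tau)}{P(c\mid\tau)}-1\right)^2\le1+C\Lambda^{-4}.
$$
Let $Z=Q(\tau)/P(\tau)$ for the complete transcript. Iterating over the $R=\Lambda^2$ steps gives
$$
\mathbb E_PZ=1,\qquad\mathbb E_P(Z-1)^2\le(1+C\Lambda^{-4})^R-1\le C\Lambda^{-2}. \tag{A.2}
$$

**Step 3: the recorded number.** Let $W=\|M\|_\infty$. By (F2), $\|W\|_{\psi_2}\le C\sqrt\ell$. Since $\Lambda\ge\ell>1$, it follows that $\mathbb E[W^2e^{2W/\Lambda}]\le C\ell$. Lemma 1 gives $|\mathbb E_Pv-V^*|\le C\ell/\Lambda$.

Take $t=\pm1/\Lambda$. Under $P$ we have $|v|\le W$, so Taylor's formula gives
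$$
\mathbb E_P(e^{tv}-1)\le tV^*+C\ell\Lambda^{-2},\qquad
\mathbb E_P(e^{tv}-1)^2\le C\ell\Lambda^{-2}. \tag{A.3}
$$
Applying (A.1) to $F_\tau e^{tv_\tau}$ and to $F_\tau$ shows that
$$
\mathbb E_Q[e^{tv}\mid\tau]\le e^{C\Lambda^{-2}}\,\mathbb E_P[e^{tv}\mid\tau].
$$
By (A.2), (A.3) and Cauchy–Schwarz,
$$
\begin{aligned}
\mathbb E_Qe^{tv}&\le e^{C\Lambda^{-2}}\,\mathbb E_P[Ze^{tv}]\\
&=e^{C\Lambda^{-2}}\Big\{1+\mathbb E_P(e^{tv}-1)+\mathbb E_P\big[(Z-1)(e^{tv}-1)\big]\Big\}\\
&\le\exp\big(tV^*+C_1\ell\Lambda^{-2}\big),
\end{aligned}
$$
where $C_1$ depends only on $L$.

**Step 4: averaging.** Chernoff's bound over the $N$ runs, with both signs of $t$, shows that
$$
|\widehat V-V^*|>(C_1\ell+1)/\Lambda
$$
has conditional probability at most $2e^{-N/\Lambda^2}\le\delta/2$. The event of Theorem 1 fails with probability at most $\delta/2$. The bound on $T_{\rm val}$ follows by taking $\delta=1/3$ and $\Lambda=\lceil C\ell/\epsilon\rceil$. $\square$

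## B Proof of Theoretical Results for Passive Designs

### B.1 Cube-root Comparison of Game Values (Theorem 4)

**Upper bound.** Let $V_\eta$ be the regularized value of Lemma 3. It satisfies $|V_\eta-\operatorname{val}|\le\eta\ell$. Take $X$ and $Y$ independent, with common mean $a$, and put
$$
X_s=a+\sqrt s\,(X-a)+\sqrt{1-s}\,(Y-a).
$$
The first two derivatives of $V_\eta$ are bounded, so Gaussian integration by parts gives
$$
\frac{d}{ds}\mathbb EV_\eta(X_s)=\tfrac12\big\langle\operatorname{Cov}X-\operatorname{Cov}Y,\ \mathbb E\nabla^2V_\eta(X_s)\big\rangle .
$$
Since $\mathbb E\|X_s\|_\infty\le C\sqrt\ell$, Lemma 3 yields
$$
\omega(\gamma)\le2\eta\ell+\frac{C\gamma}{\eta}\left(1+\min\left\{\frac{\sqrt\ell}{\eta},\sqrt{m\wedge k}\right\}\right).
$$
The choice $\eta=\gamma^{1/3}\ell^{-1/6}$ gives $C\ell^{5/6}\gamma^{1/3}$. The choice $\eta=(m\wedge k)^{1/4}(\gamma/\ell)^{1/2}$ gives $C\ell^{1/2}(m\wedge k)^{1/4}\gamma^{1/2}$.

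**Lower bound.** Let $n\ge1$ be the largest power of two not exceeding $\min\{(m\wedge k)/2,\gamma^{-2/3}\}$. Put $\sigma=\gamma^{1/2}n^{1/4}/5$. Then
$$
5\sigma\sqrt n\le1,\qquad\sigma\ge\omega_0(\gamma)/(5\sqrt2).
$$
Let $O$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, and let $\xi\sim N(0,I_n)$. Index rows and columns by $[n]\times\{-1,1\}$, and define
$$
X^\pm_{(i,s),(j,s')}=\sigma\big\{5n\,ss'O_{ij}+s\,\xi_i\pm s'(O^\top\xi)_j\big\}.
$$
Duplicate rows and columns to reach size $m\times k$. The two matrices have the same mean, with entries of magnitude $5\sigma\sqrt n\le1$. Their variances are at most $4\sigma^2\le1$. Only the cross terms between $\xi$ and $O^\top\xi$ change sign, so their covariances differ by at most $4\sigma^2/\sqrt n\le\gamma$.

For mixed strategies $x,y$, put $p_i=x_{(i,1)}-x_{(i,-1)}$ and $q_j=y_{(j,1)}-y_{(j,-1)}$. Each of $p,q$ ranges over the unit ball of $|\cdot|_1$. The payoff divided by $\sigma$ is
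$$
5n\,p^\top Oq+p^\top\xi\pm\xi^\top Oq
=5n\Big(p\pm\frac{\xi}{5n}\Big)^{\!\top}\Big(Oq+\frac{\xi}{5n}\Big)\mp\frac{U}{5n},\qquad U=\|\xi\|_2^2 .
$$
If $U\le25n$, then $p=\mp\xi/(5n)$ and $q=-O^\top\xi/(5n)$ are feasible. Hence $\operatorname{val}(X^\pm)=\mp\sigma U/(5n)$.

If $U>25n$, the choices $p=0$ and $q=0$ show that $|\operatorname{val}(X^\pm)|\le\sigma\sqrt U\le\sigma U/5$. The function $ue^{-u/4}$ decreases for $u\ge4$, and $\mathbb Ee^{U/4}=2^{n/2}$. Therefore
$$
\left|\frac{\mathbb E\operatorname{val}(X^\pm)}{\sigma}\pm\frac15\right|
\le\frac25\,\mathbb E[U;\,U>25n]\le10n\big(\sqrt2\,e^{-25/4}\big)^n<\frac1{10}.
$$
The two expected values differ by at least $\sigma/5\ge\omega_0(\gamma)/40$. $\square$

### B.2 Passive Value Estimation (Corollary 5)

Let $\Lambda\ge2$. Sample every cell with $\delta=1/3$ and $\kappa^{-2}=\sqrt d\,\Lambda^3+\Lambda^6$, so that $\gamma\le3\Lambda^{-3}$. Choose a compatible surrogate $\theta=(a',B',\Sigma')$ on all cells, and return $\mathbb E_\theta\operatorname{val}(X)$.

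For Gaussian contexts, $\mathbb P_\theta=N(a',\Sigma')$. On the event of Theorem 1, the error is at most $2\kappa+\omega(2\gamma)\le C\ell/\Lambda$. Take $\Lambda=C\ell/\epsilon$. $\square$

## C Proof of the Lower Bounds

### C.1 Cost of Value Estimation (Theorem 6)

Consider a procedure that uses $T$ rounds and is $\epsilon$-accurate with probability at least $2/3$ on every instance. Put $\lambda=\log(2T)$ and $\rho=1000\epsilon$. Take $c_0$ small enough that $\rho\le1/10$.

**Step 1: the instances.** Fix a cell $(I,J)$. In the null instance, row $I$ is identically $0$, every other row is identically $1$, and all noise is $N(0,1)$. Its value is $0$. Let $P$ be the resulting law of the data and the output.

In the alternative, cell $(I,J)$ has payoff $b^\top z$ and noise $N(0,1-\rho^2)$. Nothing else changes. If $\|b\|_2\le1$, its value is
$$
\mathbb E\min\{1,(b^\top z)_+\}\ge\|b\|_2\,\mathbb E\min\{1,(z_1)_+\}\ge\|b\|_2/4,
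$$
where $z_1$ is the first coordinate of $z$. Let $Q$ be the mixture of the alternatives over $b\sim N(0,\rho^2I_d/d)$.

Markov's inequality gives $\mathbb P(\|b\|_2>1)\le0.01$. The bound $\mathbb P(\chi_d^2\le ud)\le(eu)^{d/2}$ gives $\mathbb P(\|b\|_2\le\rho/100)\le0.02$. Outside these two events, the alternative satisfies Assumption 2.1 and has value above $2\epsilon$. Testing with the event $\{\widehat V\le\epsilon\}$ shows that
$$
\operatorname{TV}(P,Q)\ge0.3. \tag{C.1}
$$

**Step 2: the information in $n$ plays.** Let $Q_n$ be the mixture in which only the first $n$ plays of $(I,J)$ follow the alternative, and later plays follow the null. This truncation serves the same purpose as the conditioning argument of Kong, Valiant and Brunskill (2020). We claim that
$$
\operatorname{KL}(Q_n\|P)\le Cn^2\rho^4\lambda^2/d. \tag{C.2}
$$
The case $n=0$ is trivial, so let $n\ge1$. All expectations in this step are under $Q_n$.

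Let $\iota_t$ indicate that round $t$ is one of these $n$ plays. By Lemma 4, the posterior of $b$ after round $t$ is $N(\mu_t,\Phi_t)$, with $\Phi_t\preceq\rho^2I_d/d$. The quantity $D_t=\rho^2-\operatorname{tr}\Phi_t\in[0,1]$ is nondecreasing. By Lemma 4 and (F2),
$$
\mathbb E\|\mu_T\|_2^2=\mathbb ED_T\le\frac{2\rho^4n}{d^2}\,\mathbb E\max_{t\le T}\|z_t\|_2^2\le\frac{Cn\rho^4\lambda}{d}. \tag{C.3}
$$
When $\iota_t=1$, the predictive law of $r_t$ is $N(\mu_{t-1}^\top z_t,s_t)$, where $s_t=1-\rho^2+z_t^\top\Phi_{t-1}z_t\ge1/2$. Since $s-1-\log s\le(s-1)^2$ for $s\ge1/2$, the chain rule gives
$$
\operatorname{KL}(Q_n\|P)\le\mathbb E\sum_t\iota_t\big\{(\mu_{t-1}^\top z_t)^2+(s_t-1)^2\big\}.
$$

For the first term, write $\mu_{t-1}^\top z_t=\|\mu_{t-1}\|_2\,g_t$, with $g_t$ standard normal and independent of the past. Then
$$
\sum_t\iota_t(\mu_{t-1}^\top z_t)^2\le4\lambda n\max_t\|\mu_t\|_2^2+\sum_t\|\mu_{t-1}\|_2^2\,(g_t^2-4\lambda)_+ .
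$$
The process $\mu_t$ is a martingale, and $\mathbb E(g_t^2-4\lambda)_+\le C/T$. By Doob's inequality, the expectation of the right side is at most $Cn\lambda\,\mathbb E\|\mu_T\|_2^2$.

For the second term, write
$$
s_t-1=\big(z_t^\top\Phi_{t-1}z_t-\operatorname{tr}\Phi_{t-1}\big)-D_{t-1}.
$$
By (F3), applied conditionally on the past, the bracket has $\psi_1$ norm at most $C\rho^2/\sqrt d$. By (F2) and $D_T^2\le D_T$,
$$
\mathbb E\sum_t\iota_t(s_t-1)^2\le Cn\big(\lambda^2\rho^4/d+\mathbb ED_T\big).
$$
Together with (C.3), these two bounds prove (C.2).

**Step 3: counting plays.** Take $n=\lfloor c_1\sqrt d/(\rho^2\lambda)\rfloor$ with $c_1$ small. Pinsker's inequality gives $\operatorname{TV}(Q_n,P)\le0.05$.

Let $N_{IJ}$ be the number of plays of $(I,J)$. The laws $Q$ and $Q_n$ agree on $\{N_{IJ}\le n\}$. Hence
$$
\operatorname{TV}(P,Q)\le\operatorname{TV}(P,Q_n)+Q_n(N_{IJ}>n)\le0.1+P(N_{IJ}>n).
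$$
By (C.1),
$$
\mathbb E_PN_{IJ}\ge\frac{n+1}{5}\ge\frac{c_1\sqrt d}{5\rho^2\lambda}.
$$
The null instance does not depend on $J$. Summing over $J$ gives $T\lambda\ge c_1k\sqrt d/(5\rho^2)$. Exchanging the players gives the same bound with $m$ in place of $k$, which proves the first claim.

For a passive design, the law of the play counts does not depend on the instance. We may then sum over all $(I,J)$, which proves the second claim. $\square$

### C.2 Cost of Policy Learning (Theorem 7)

**Upper bound.** Play each cell $n\ge\log(mkd)$ times. At context $z$, output an equilibrium of $\widehat M(z)=\widehat a+\widehat Bz$. Its gap is at most $2\|\widehat M(z)-M(z)\|_\infty$. By (F2), followed by (F1) and a union bound, the expected gap is at most
$$
2\,\mathbb E\|\widehat a-a\|_\infty+C\sqrt{\ell d}\;\mathbb E\|\widehat B-B\|_\infty\le C\sqrt{\ell d\log(mkd)/n}.
$$
Choosing $n$ to make this at most $\epsilon$ gives the upper bound.

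**Lower bound, Step 1: the instances.** Let $p=\lfloor\log_2m\rfloor$, $q=\lfloor\log_2k\rfloor-1$ and $d'=d-p-q\ge d/2$. Split the context as $z=(u,v,\zeta)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{d'}$. Index rows by $I\in\{\pm1\}^p$ and columns by $(J,s)\in\{\pm1\}^q\times\{\pm1\}$, adding duplicates as needed.

With $w=(2p+2q)^{-1/2}$ and standard normal noise, set
$$
M(z)_{I,(J,s)}=w(J^\top v-I^\top u)+s\,\xi_{IJ},\qquad\xi_{IJ}=b_{IJ}^\top\zeta .
$$
Draw the $2^{p+q}\ge mk/8$ vectors $b_{IJ}$ independently from $N(0,\rho^2I_{d'}/d')$, with $\rho=3\epsilon$. Assumption 2.1 holds when $\max\|b_{IJ}\|_2^2\le1/2$.

**Step 2: a pointwise bound on the gap.** At a fresh context, let $I^*=\operatorname{sign}u$, $J^*=\operatorname{sign}v$, $\xi=\xi_{I^*J^*}$ and $h=\max|\xi_{IJ}|$. Let $g$ be $2w$ times the smallest absolute coordinate of $(u,v)$. Put $A_0=w(|v|_1-|u|_1)$, and suppose that $g\ge2h$.

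Every entry of column $(J^*,\operatorname{sign}\xi)$ is at least $A_0+|\xi|$. Indeed, equality holds in row $I^*$, and the other entries are at least $A_0+g-h$.

In row $I^*$, the entries in the columns $(J^*,s)$ equal $A_0+s\xi$. The other entries of that row are at most $A_0-g+h\le A_0$. Hence, for all mixed strategies $x,y$,
$$
\operatorname{Gap}_{M(z)}(x,y)\ge|\xi|-\bar s\,\xi,\qquad\bar s=y_{(J^*,1)}-y_{(J^*,-1)}\in[-1,1]. \tag{C.4}
$$

**Step 3: averaging.** Let $\mathcal G=\{g\ge2h\}\cap\{\max\|b_{IJ}\|_2^2\le1/2\}$. The variable $h$ is independent of $(u,v)$, and $\mathbb Eh\le C\rho\sqrt\ell$. Thus, for small $c_0$,
$$
\mathbb P(\mathcal G^c)\le\frac{(p+q)\,\mathbb Eh}{w}+2\,\mathbb E\max\|b_{IJ}\|_2^2\le C\rho\ell^2+C\rho^2\ell\le\frac1{100}.
$$
Also $\mathbb E\xi^2=\rho^2$. Since $\|\zeta\|_2\ge|\zeta|_1/\sqrt{d'}$, we have $\mathbb E|\xi|\ge2\rho/\pi$.

Let $\mu_{IJ}$ be the posterior mean of $b_{IJ}$ after $T$ rounds. Lemma 4, applied to the stacked vector $(b_{IJ})$, gives
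$$
\sum_{I,J}\mathbb E\|\mu_{IJ}\|_2^2\le\rho^4T/d'.
$$
For the output policies, $\bar s$ depends only on the data, the fresh context and independent randomness. The pair $(I^*,J^*)$ is uniform and independent of $\zeta$ and the data. Therefore
$$
\mathbb E[\bar s\,\xi]\le\mathbb E|\mu_{I^*J^*}^\top\zeta|\le\rho^2\sqrt{\frac{T}{2^{p+q}d'}} .
$$
If $T\le2^{p+q}d'/(100\rho^2)$, this is at most $\rho/10$. By (C.4) and Cauchy–Schwarz,
$$
\mathbb E[\operatorname{Gap};\mathcal G]\ge\mathbb E|\xi|-\mathbb E[\bar s\,\xi]-2\,\mathbb E[|\xi|;\mathcal G^c]
\ge\Big(\frac2\pi-\frac3{10}\Big)\rho>\epsilon .
$$
The gap is nonnegative, and every instance occurring in $\mathcal G$ satisfies Assumption 2.1. So one such instance has expected gap above $\epsilon$. Since $2^{p+q}d'\ge mkd/16$, the lower bound follows. $\square$

## D Auxiliary Results

The first lemma is the standard guarantee for randomized self-play.

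**Lemma 1 (Value of a self-play transcript).** *If a transcript of length $R$ is drawn by (3) on a fixed matrix $A$, then*
$$
|\mathbb Ev_\tau(A)-\operatorname{val}(A)|\le\frac{\ell}{\eta R}+\frac\eta2\|A\|_\infty^2 .
$$

*Proof.* Let $x_s$ be the row distribution at step $s$. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), rescaled to losses in $[-\|A\|_\infty,\|A\|_\infty]$, states that
$$
\sum_{s\le R}(A^\top x_s)_{j_s}\le\min_i\sum_{s\le R}A_{ij_s}+\frac{\log m}{\eta}+\frac{\eta R}{2}\|A\|_\infty^2 .
$$
The minimum is at most $R\operatorname{val}(A)$. Since $i_s$ and $j_s$ are conditionally independent, the left side has expectation $R\,\mathbb Ev_\tau(A)$. The same argument for the column player gives the reverse inequality. $\square$

**Lemma 2 (Approximate Stein identity).** *Let $\zeta$ be a coordinate as in Assumption 2.2. Let $f$ be smooth, with $f$ and $f'$ of at most exponential growth. Then*
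$$
|\mathbb E[\zeta f(\zeta)-f'(\zeta)]|\le2L\,\mathbb E|f''(\zeta)|.
$$

*Proof.* For a normal coordinate the left side is zero. Otherwise, let $\mathcal J$ be the supporting interval, which contains the mean $0$. The expression $\mathbb E[\zeta f(\zeta)-f'(\zeta)]$ vanishes for affine $f$, so we may assume that $f(0)=f'(0)=0$.

Put $H=\int_{\mathcal J}|f''|$. On $\mathcal J$ we have $|f'|\le H$ and $|f(\zeta)|\le|\zeta|H$. The left side is thus at most $2H$. The lower bound on the density gives $H\le L\,\mathbb E|f''(\zeta)|$. $\square$

**Lemma 3 (Hessian of the regularized value).** *For $\eta>0$, the function*
$$
V_\eta(A)=\min_{x\in\Delta_m}\max_{y\in\Delta_k}\Big\{x^\top Ay+\eta\sum_ix_i\log x_i-\eta\sum_jy_j\log y_j\Big\}
$$
*is smooth, satisfies $|\nabla V_\eta|_1=1$, and has*
$$
|\nabla^2V_\eta(A)|_1\le\frac8\eta\left(1+\sqrt2\min\left\{\frac{\|A\|_\infty}{\eta},\sqrt{m\wedge k}\right\}\right).
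$$

*Proof.* The saddle point is unique. It is characterized by $x_i\propto e^{-(Ay)_i/\eta}$ and $y_j\propto e^{(A^\top x)_j/\eta}$.

Let $S_x$ have columns $\sqrt{x_i}(\mathbf e_i-x)$, so that $S_xS_x^\top=\operatorname{diag}(x)-xx^\top$. Define $S_y$ in the same way. Perturb $A$ in a direction $E$, and put $u=Ey$ and $v=E^\top x$. The linearized saddle equations are
$$
\eta\dot x=-S_xS_x^\top(u+A\dot y),\qquad\eta\dot y=S_yS_y^\top(v+A^\top\dot x).
$$
Given a solution, let $p=-S_x^\top(u+A\dot y)/\eta$ and $q=S_y^\top(v+A^\top\dot x)/\eta$. Then $\dot x=S_xp$ and $\dot y=S_yq$. With $\mathcal S=\operatorname{diag}(S_x,S_y)$ and $H=S_x^\top AS_y$, we get
$$
(\eta I+\Omega)\binom pq=\mathcal S^\top\binom{-u}{v},\qquad
\Omega=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix}.
$$
The matrix $\Omega$ is skew-symmetric, so $\eta I+\Omega$ is invertible. The linearized system is therefore nonsingular, and the implicit function theorem makes $(x,y)$ smooth in $A$. Stationarity of the saddle point gives $\nabla V_\eta=xy^\top$. Moreover,
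$$
\binom{\dot x}{\dot y}=\Psi\binom{-u}{v},\qquad\Psi=\eta^{-1}\mathcal S(I-K)\mathcal S^\top,\qquad K=\Omega(\eta I+\Omega)^{-1}.
$$

For $E=\mathbf e_i\mathbf e_j^\top$ we have $u=y_j\mathbf e_i$ and $v=x_i\mathbf e_j$. The derivative of $xy^\top$ in this direction has $|\cdot|_1$ norm at most
$$
|\dot x|_1+|\dot y|_1\le y_j|\Psi\mathbf e_i|_1+x_i|\Psi\mathbf e_{m+j}|_1 .
$$
Summing over $(i,j)$ gives $|\nabla^2V_\eta|_1\le|\Psi|_1$.

Let $\pi=(x,y)$, a vector of total mass $2$. Column $\alpha$ of $\mathcal S$ has $|\cdot|_1$ norm at most $2\sqrt{\pi_\alpha}$. By Cauchy–Schwarz,
$$
|\Psi|_1\le\frac4\eta\Big(\sum_\alpha\pi_\alpha+\sum_{\alpha,\alpha'}\sqrt{\pi_\alpha\pi_{\alpha'}}\,|K_{\alpha\alpha'}|\Big)\le\frac8\eta\big(1+\|K\|_F\big).
$$

It remains to bound $\|K\|_F$. The matrix $\Omega$ is normal and has rank at most $2(m\wedge k)$. An eigenvalue $\mathrm is$ of $\Omega$ gives an eigenvalue of $K$ of modulus at most $\min(1,|s|/\eta)$. Hence
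$$
\|K\|_F^2\le2\min\{m\wedge k,\ \|H\|_F^2/\eta^2\}.
$$
Finally, $H_{ij}=\sqrt{x_iy_j}\,(\mathbf e_i-x)^\top A(\mathbf e_j-y)$. Centering in both indices is an orthogonal projection in $L^2(x\otimes y)$. Therefore $\|H\|_F^2\le\sum_{i,j}x_iy_jA_{ij}^2\le\|A\|_\infty^2$. $\square$

**Lemma 4 (Gaussian posterior under adaptive sampling).** *Let $b\sim N(0,\alpha I)$. Suppose that the data depend on $b$ only through observations $b^\top w_t+N(0,\sigma^2)$, where $w_t$ is known before observation $t$ is made and may be zero. Then the posterior after round $t$ is $N(\mu_t,\Phi_t)$ with $\Phi_t\preceq\alpha I$. The quantity $D_t=\operatorname{tr}(\alpha I-\Phi_t)$ is nondecreasing, and*
$$
D_t\le\frac{\alpha^2}{\sigma^2}\sum_{s\le t}\|w_s\|_2^2,\qquad\mathbb E\|\mu_t\|_2^2=\mathbb ED_t .
$$

*Proof.* The sampling rule contributes likelihood factors that do not involve $b$. The posterior is therefore Gaussian, with
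$$
\Phi_t=\alpha\Big(I+\alpha\sigma^{-2}\sum_{s\le t}w_sw_s^\top\Big)^{-1}.
$$
This gives monotonicity and $\Phi_t\preceq\alpha I$. The bound on $D_t$ follows from $(I+H)^{-1}\succeq I-H$ for $H\succeq0$. The last identity follows from $\mathbb E\|b\|_2^2=\mathbb E\|\mu_t\|_2^2+\mathbb E\operatorname{tr}\Phi_t$. $\square$
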